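# Pitfall of Randomization: Three Horizon Rates for Risk Criteria in Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Several distributional reinforcement learning algorithms choose the action in the Bellman target by its mean return plus a small risk bonus, and some randomize the bonus to avoid favoring either side of risk. However, existing analyses use only the strength $\alpha$ of the bonus, and give the same error $O(\alpha H)$ for every criterion at effective horizon $H$. In this paper, we determine the worst-case error in expected return for every scale-equivariant Lipschitz bonus, fixed or random. Exactly three rates occur. The error has order $\alpha$ for a fixed bonus that is concave under mixing, order $\alpha\sqrt H$ for a fixed bonus that is concave only when the mixed distributions have equal means, and order $\alpha H$ otherwise. Every nontrivial randomization falls in the worst class, even a randomization among criteria of the best class. Finally, we show that sorting the random quantile weights and redrawing them once per horizon restores the best rate.

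## 1 Introduction

Distributional reinforcement learning (DistRL) estimates the law of the return [2], so an agent can rank actions by statistics other than the mean. This is useful for exploration even when the objective is risk-neutral. DLTV [10] adds an optimistic dispersion bonus to the mean. Cho et al. [4] argue that a fixed attitude to risk biases exploration, and their algorithm PQR replaces it with a random reweighting of the quantiles.

In PQR the criterion also selects the action in the Bellman target, so its mistakes propagate through the backups. Cho et al. prove that the mean still converges when the perturbations are summable. Zhang et al. [15] bound the error added by each backup, which gives a total of order $\alpha H$. Neither argument distinguishes a randomized criterion from a fixed one of the same strength.

We ask whether this distinction matters: *does randomizing the risk criterion make the Bellman iteration less biased?* In the worst case it can make it more biased by a full factor of the horizon. A fixed risk-seeking reweighting pays for its preference once. A randomized criterion can pay to acquire risk at one backup and pay to remove it at the next, and these payments accumulate.

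Our results are the following.

- We classify all fixed and random bonuses by their worst-case error, with matching upper and lower bounds of order $\alpha$, $\alpha\sqrt H$ or $\alpha H$.
- Outside the first class, an arbitrarily weak constant perturbation can lose the entire range of returns as $H\to\infty$.
- For random concave bonuses redrawn every $K$ backups, the error has order $\alpha(1+H/K)$. This gives a randomized variant of PQR whose error does not grow with the horizon.

## 2 Backgrounds

### 2.1 Distributional RL

We work with finite MDPs with discount $\gamma\in[1/2,1)$ and write $H=1/(1-\gamma)$. Rewards lie in $[-1/H,1/H]$. Thus returns lie in $[-1,1]$, and all errors are measured in units of $V_{\max}$.

Let $\mathcal Z$ be the set of families $Z(s,a)$ of laws on $[-1,1]$. We identify a random variable with its law when convenient. The scalar Bellman optimality operator is $\bar{\mathcal T}$, and its fixed point is $Q^*$. It is monotone and satisfies $\bar{\mathcal T}(Q-c)=\bar{\mathcal T}Q-\gamma c$ for constants $c$.

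### 2.2 Risk Criteria for Exploration

Let $F_X^{-1}$ be the quantile function of $X$, and let $\theta_i(X)$ be its average over $((i-1)/N,i/N]$. For a quantile model with $N$ atoms, the $\theta_i$ are the ordered atoms. DLTV uses the bonus
$$
\sigma_+(X)=\Big(\frac1{2N}\sum_{i=N/2}^N(\theta_i-\theta_{N/2})^2\Big)^{1/2}.
$$
The variant p-DLTV [4] multiplies this bonus by a Gaussian coefficient. PQR draws $x$ from a symmetric Dirichlet distribution. Once its schedule satisfies $\Delta_n\le1$, it ranks actions by
$$
\mathbb E X+\Delta_n\sum_{i=1}^N\Big(x_i-\frac1N\Big)\theta_i(X).\tag{1}
$$
As in the theory of [4], we study exact backups without quantile projection.

## 3 Horizon Dependence of Perturbation in Distributional RL

### 3.1 Bonuses and Perturbed Operators

**Definition 3.1 (Bonus, Risk Law).** A **bonus** is a functional $D$ of the law of a bounded random variable such that
$$
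D(aX+b)=aD(X)\quad(a\ge0,\ b\in\mathbb R),\qquad |D(X)-D(Y)|\le\|X-Y\|_2
$$
for every coupling of $X$ and $Y$. The criterion of **strength** $\alpha$ is $\mathbb EX+\alpha D(X)$. A **risk law** $\mathscr P$ is the law of a random bonus. It is **fixed** if $D(X)$ is almost surely constant for every $X$, and **randomized** otherwise.

The first condition makes action selection independent of the units of reward. Any finite Lipschitz constant can be absorbed into $\alpha$. The two conditions give $|D(X)|\le\operatorname{sd}(X)$. By continuity and separability, a fixed risk law is concentrated on a single bonus.

For a criterion $\rho$, the perturbed distributional Bellman optimality operator is
$$
\mathcal T_\rho Z(s,a)\overset{D}{=}R(s,a)+\gamma Z(S',a^*),\qquad a^*=\operatorname*{argmax}_{a'}\rho(Z(S',a')),
$$
with ties broken in a fixed order. Given strengths $\alpha_n$, there are two natural ways to iterate it.

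- The **sampled iteration** is $Z^{(n)}=\mathcal T_{\rho_n}Z^{(n-1)}$, where $\rho_n=\mathbb E+\alpha_nD_n$ and the $D_n\sim\mathscr P$ are independent. This is the form analyzed in [4].
- The **averaged iteration** takes $Z^{(n)}(s,a)$ to be the mixture of $\mathcal T_{\mathbb E+\alpha_nD}Z^{(n-1)}(s,a)$ over $D\sim\mathscr P$. This is the target fitted by the PQR objective, because the quantile loss is linear in the target law.

The two agree for a fixed risk law. Let $Q_n(s,a)$ be the mean of the law $Z^{(n)}(s,a)$. We study the **worst-case error**
$$
\mathcal E_n(H)=\sup\ \mathbb E\,\|Q_n-Q^*\|_\infty .
$$
The supremum is over finite MDPs of horizon $H$ and initializations $Z^{(0)}\in\mathcal Z$. The expectation is over the draws $D_k$, if there are any. Always $\mathcal E_n(H)\le2$.

**Definition 3.2 (Concavity, Horizon Exponent).** A bonus is **concave** if
$$
D((1-x)\nu_0+x\nu_1)\ge(1-x)D(\nu_0)+xD(\nu_1)
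$$
for all laws $\nu_0,\nu_1$ and all $x\in[0,1]$. It is **slice-concave** if this holds whenever $\nu_0$ and $\nu_1$ have equal means. The **horizon exponent** of a risk law is
$$
\chi(\mathscr P)=\begin{cases}
0&\text{if it is fixed and concave},\\
1/2&\text{if it is fixed and slice-concave, but not concave},\\
1&\text{otherwise}.
\end{cases}
$$

A finitely supported law is a mixture of constants, so every concave bonus is nonnegative. The first class therefore contains only optimistic criteria.

### 3.2 Worst-case Error of the Perturbed Operator

**Assumption 3.3.** The strengths satisfy $0<\alpha_n\le1$ and $\alpha_{n+1}/\alpha_n\to1$.

This covers constant schedules. After a finite initial segment, it also covers the schedules of PQR and DLTV.

**Theorem 3.4 (Trichotomy).** *Let $\mathscr P$ be any risk law other than the zero bonus, and let $\chi=\chi(\mathscr P)$. There are $c>0$ and $\alpha_*\in(0,1]$, depending only on $\mathscr P$, with the following property. For either iteration, every $H\ge2$, and every schedule satisfying Assumption 3.3 with $\alpha_n\le\alpha_*$ eventually,*
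$$
c\min\{1,\alpha_nH^{\chi}\}\ \le\ \mathcal E_n(H)\ \le\ 8\min\{1,\alpha_nH^{\chi}\}
$$
*for all sufficiently large $n$. One may take $\alpha_*=1$, except possibly for the averaged iteration of a randomized law.*

The lower bounds use two actions per state. Lemma A.2 gives versions of the upper bounds that hold for every $n$. When the strength is constant, the first class differs qualitatively from the other two.

**Theorem 3.5 (Total Loss).** *Let $\alpha_n\equiv\alpha\in(0,\alpha_*]$. If $\chi=0$, then $\limsup_n\mathcal E_n(H)\le\alpha$ for every $H$. If $\chi>0$, then for either iteration*
$$
\lim_{H\to\infty}\ \liminf_{n\to\infty}\ \mathcal E_n(H)=2.
$$

For the averaged iteration this error is an actual loss of return. Our examples are finite trees, on which the iteration stabilizes at the true return law of the policy that draws a new criterion at each step. That policy earns nearly $-1$, while an optimal policy earns nearly $+1$.

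Quantile reweightings are the bonuses
$$
D_w(X)=\int_0^1F_X^{-1}(u)\,w(u)\,du,\qquad \int_0^1w=0,\quad\|w\|_2\le1.
$$
For them the middle class is empty.

**Theorem 3.6 (Quantile Reweightings).** *A risk law supported on quantile reweightings has $\chi=0$ if it is fixed and $w$ is nondecreasing up to a null set. Otherwise it has $\chi=1$.*

The PQR criterion (1) has $w=(Nx_i-1)/\sqrt{N-1}$ on the $i$-th bin and $\alpha_n=\Delta_n\sqrt{N-1}$. With the default schedule $\Delta_n=\Delta_0n^{-1-\epsilon}$, its worst-case error is therefore eventually of order $H\Delta_0n^{-1-\epsilon}$. Any fixed nondecreasing weighting removes the factor $H$.

### 3.3 A Randomized Algorithm with Horizon-free Error

Theorem 3.6 identifies two sources of error in PQR: the weights are not monotone, and they change between backups. Both can be controlled while keeping the criterion random.

> **Algorithm 1: Sorted and held PQR (backup $n$)**
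>
> **Input:** $Z^{(n-1)}$, strength $\Delta_n$, holding time $K$.
>
> 1. If $K$ divides $n-1$, draw $x$ from the Dirichlet distribution and sort it increasingly. Otherwise keep the previous $x$.
> 2. Form $\rho_n$ by (1).
>
> **Output:** $Z^{(n)}=\mathcal T_{\rho_n}Z^{(n-1)}$.

**Theorem 3.7 (Holding Time).** *Let $\mathscr P$ be randomized and supported on concave bonuses. Run the sampled iteration with an independent draw every $K$ backups, under Assumption 3.3. There is $c>0$, depending only on $\mathscr P$, such that for all $H\ge2$, $K\ge1$ and sufficiently large $n$,*
$$
c\min\{1,\alpha_n(1+H/K)\}\ \le\ \mathcal E_n(H)\ \le\ 4\min\{1,\alpha_n(1+H/K)\}.
$$

Thus Algorithm 1 has error of order $\alpha_n$ when $K$ is at least of order $H$, and shorter holding times do not achieve this. Neither modification suffices alone. Sorting with $K=1$ leaves $\chi=1$. An unsorted draw held forever has $\chi=1$ with probability $1-1/N!$.

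## 4 Examples

We use examples to answer two questions.

1. How can randomizing between two good criteria produce a bad one?
2. To which classes do the criteria in use belong?

### 4.1 Two Optimistic Criteria on a Chain

Let $X=\pm1$ with equal probabilities, and let the bonus be either $\operatorname{sd}$ or $\operatorname{sd}/4$. Both are concave, so either one alone loses at most $\alpha$ in any MDP.

Now consider a chain that ends in the payoff $0$. The last decision offers the exit $X-3\alpha/4$, which the stronger bonus prefers to $0$. The preceding decision offers the constant exit $-\alpha/4$. The weaker bonus values continuing at $-\alpha/2$, so it exits.

These two backups have replaced a constant by a constant smaller by $\alpha/4$. The construction can therefore be repeated throughout the horizon. Appendix A.2 shows that a repeatable loss exists for every randomized law, including when the choices are averaged.

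### 4.2 Classification of Common Bonuses

Each bonus below is understood up to a positive normalizing constant.

| Error | Bonus |
|---|---|
| $\alpha$ | standard deviation; upper-tail mean minus the mean |
| $\alpha\sqrt H$ | upper semideviation $\lVert(X-\mathbb EX)_+\rVert_2$; $\pm\mathbb E\lvert X-\mathbb EX\rvert$ |
| $\alpha H$ | DLTV; lower-tail CVaR minus the mean; PQR; p-DLTV with a clipped coefficient |

The tail means are covered by Theorem 3.6, and the last two entries are randomized. We check the remaining entries.

**Standard deviation.** Variance is concave under mixing, and the square root is increasing and concave.

**Semideviation and absolute deviation.** At a fixed mean, these are respectively the square root of a linear functional and a linear functional. Hence they are slice-concave.

To see that they are not concave, take the uniform laws on the lists $(-6,0,3)$ and $(0,0,3)$, and their equal mixture. The three values of $3\mathbb E(X-\mathbb EX)_+$ are $5,2,3$, and those of $3\mathbb E(X-\mathbb EX)_+^2$ are $17,4,9$. Concavity fails for both positive bonuses, since $3<(5+2)/2$ and $3<(\sqrt{17}+2)/2$. It fails for the negative bonus because concave bonuses are nonnegative.

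**DLTV.** Let $N\ge8$ be even. The laws $\frac12\delta_{-1}+\frac12\delta_1$ and $\frac14\delta_{-3}+\frac34\delta_1$ have mean zero, and their bonuses $\sigma_+$ are $1$ and $0$. Their equal mixture puts mass $5/8$ at its maximum, so its bonus is $0$. Thus $\sigma_+$ is not slice-concave.

Three close relatives therefore realize all three rates. Upper dispersion around the median costs $\alpha H$, upper dispersion around the mean costs $\alpha\sqrt H$, and two-sided dispersion around the mean costs $\alpha$.

## 5 Related Works

The closest results are the upper bounds of Cho et al. [4] and Zhang et al. [15]. The first involves the tail sum of the perturbation sizes. The second is a one-step recursion, which Lemma A.2(a) repeats in our setting. Theorem 3.4 shows that the resulting rate cannot be improved for any randomized law, and identifies all the criteria for which it can.

A separate literature asks whether greedy backups optimize the risk criterion itself. Lim and Malik [8] show that the rule used in IQN [5] need not do so for CVaR. Marthe et al. [9] show that, among continuous criteria in finite horizon, only those equivalent to exponential or linear utilities are optimized exactly. We measure the loss in expected return, and this separates criteria that all fail their test.

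In decision theory, Green [6] relates sequential exploitation of an agent to convexity of its preferences in probabilities. Nielsen and Jaffray [11] discuss dominated strategies produced by backward induction with rank-dependent utility, and Gustafsson [7] treats money pumps in general. Our lower bounds are quantitative money pumps for bounded payoffs and random preferences. The link between concave distortions and concavity under mixing is known [13, 14]; we include a proof of the equal-mean form needed for Theorem 3.6.

We also borrow three ideas. The $\sqrt H$ upper bound is a total-variance argument in the spirit of [1]. Treating an extremal value over all trees as a concave function follows Burkholder's method [3]. Holding a random draw for a whole episode is used for deep exploration in [12].

## 6 Conclusions

We determined how the bias of a perturbed distributional Bellman iteration depends on the horizon. For independent draws at each backup, only fixed concave optimism has horizon-free error, and every randomization has the worst possible rate. Sorting the weights and holding them for a horizon recovers the best rate.

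These are worst-case results for exact backups. They do not measure the benefit of randomization for collecting data, and they do not contradict the experiments of [4]. For the sampled iteration of a randomized law, the state attaining our lower bound depends on the draws. We have not determined the sharp rate at a prescribed state in that case.

## References

[1] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

[2] M. G. Bellemare, W. Dabney, and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.

[3] D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12, 1984.

[4] T. Cho, S. Han, H. Lee, K. Lee, and J. Lee. Pitfall of optimism: Distributional reinforcement learning by randomizing risk criterion. *NeurIPS*, 2023. arXiv:2310.16546.

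[5] W. Dabney, G. Ostrovski, D. Silver, and R. Munos. Implicit quantile networks for distributional reinforcement learning. *ICML*, 2018.

[6] J. Green. "Making book against oneself," the independence axiom, and nonlinear utility theory. *Quarterly Journal of Economics*, 102:785–796, 1987.

[7] J. E. Gustafsson. *Money-Pump Arguments*. Cambridge University Press, 2022.

[8] S. H. Lim and I. Malik. Distributional reinforcement learning for risk-sensitive policies. *NeurIPS*, 2022.

[9] A. Marthe, A. Garivier, and C. Vernade. Beyond average return in Markov decision processes. *NeurIPS*, 2023. arXiv:2310.20266.

[10] B. Mavrin, H. Yao, L. Kong, K. Wu, and Y. Yu. Distributional reinforcement learning for efficient exploration. *ICML*, 2019.

[11] T. D. Nielsen and J.-Y. Jaffray. Dynamic decision making without expected utility: An operational approach. *European Journal of Operational Research*, 169, 2006.

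[12] I. Osband, C. Blundell, A. Pritzel, and B. Van Roy. Deep exploration via bootstrapped DQN. *NeurIPS*, 2016.

[13] P. Wakker. Separating marginal utility and probabilistic risk aversion. *Theory and Decision*, 36, 1994.

[14] R. Wang, Y. Wei, and G. E. Willmot. Characterization, robustness, and aggregation of signed Choquet integrals. *Mathematics of Operations Research*, 45, 2020.

[15] Z. Zhang, Y. Chang, R. Chen, H. Chen, S. Xie, and H. Xiong. Preference-augmented distributional reinforcement learning for risk-sensitive navigation. arXiv:2611.09932, 2026.

## A Proof

### A.1 Technical Lemmas

**Lemma A.1.** *Under Assumption 3.3, for fixed $\gamma$ and $p\in\{1,2\}$,*
$$
\gamma^n=o(\alpha_n),\qquad
\sum_{k\le n}\gamma^{n-k}|\alpha_k^p-\alpha_n^p|=o(\alpha_n^p),\qquad
\sum_{k<n}\gamma^{n-k}|\alpha_{k+1}-\alpha_k|=o(\alpha_n).
$$

*Proof.* Choose $\beta>1$ with $\gamma\beta^2<1$. Only finitely many ratios $\alpha_k/\alpha_{k+1}$ exceed $\beta$, so $\alpha_k\le C\beta^{n-k}\alpha_n$ for all $k\le n$. Taking $k=1$ proves the first claim. The second follows by dominated convergence in $j=n-k$, since $\alpha_{n-j}/\alpha_n\to1$ for each $j$. The third follows from the second and the triangle inequality. ∎

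**Lemma A.2 (Upper Bounds).** *Let $Z^{(k)}=\mathcal T_{\rho_k}Z^{(k-1)}$ for any sequence $\rho_k=\mathbb E+\alpha_kD_k$ with $0\le\alpha_k\le1$. Put*
$$
\varepsilon_k=\sup_{|X|\le1}|\rho_{k+1}(X)-\rho_k(X)|,\qquad
A_n=\sum_{k=1}^{n-1}\gamma^{n-k}\varepsilon_k .
$$

*(a) Always, and also for the averaged iteration,*
$$\|Q_n-Q^*\|_\infty\le2\gamma^n+2\sum_{k\le n}\gamma^{n-k}\alpha_k.$$

*(b) If every $D_k$ is concave, then*
$$\|Q_n-Q^*\|_\infty\le\alpha_n+3\gamma^n+A_n.$$

*(c) If every $D_k$ is slice-concave and $0<\lambda\le1/4$, then*
$$\|Q_n-Q^*\|_\infty\le\alpha_n+4\gamma^n+2A_n+\lambda+\frac3{2\lambda}\sum_{k\le n}\gamma^{n-k}\alpha_k^2.$$

*Proof of (a).* All iterates lie in $\mathcal Z$, where $|D|\le1$. For any draw, the mean of the selected action is within $2\alpha_k$ of the largest mean. Hence
$$
\bar{\mathcal T}Q_{k-1}-2\alpha_k\le Q_k\le\bar{\mathcal T}Q_{k-1}.
$$
Iterating proves (a). It also gives $Q_n\le Q^*+2\gamma^n$, so (b) and (c) require only lower bounds on $Q_n$.

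*Proof of (b).* Define $u_k=\rho_k(Z^{(k)})$ and $u_k^+=\rho_{k+1}(Z^{(k)})$, as functions of $(s,a)$. They take values in $[-2,2]$ and differ by at most $\varepsilon_k$.

Fix $(s,a)$ and let $Y$ be the backed-up return, with law $Z^{(k)}(s,a)$. Given $\omega=(R,S')$, its law is that of $Y_\omega=R+\gamma Z^{(k-1)}(S',a^*)$. Equivariance and the choice of $a^*$ give
$$
\rho_k(Y_\omega)=W:=R+\gamma\max_{a'}u_{k-1}^+(S',a').
$$
Concavity gives $u_k(s,a)\ge\mathbb EW$. If $R$ takes infinitely many values, round it first and pass to the limit by the Lipschitz property. Thus $u_k\ge\bar{\mathcal T}u_{k-1}^+$.

Starting from $u_0^+\ge Q^*-3$, induction gives $u_n\ge Q^*-3\gamma^n-A_n$. Finally, $Q_n\ge u_n-\alpha_n$.

*Proof of (c).* Keep this notation, and put $m_\omega=\mathbb E[Y\mid\omega]$ and $\sigma=\operatorname{sd}(W)$. The law of $Y-m_\omega$ is a finite mixture of centered laws, indexed by $S'$. Slice-concavity and the Lipschitz property give
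$$
D_k(Y)=D_k(Y-\mathbb EY)\ge D_k(Y-m_\omega)-\operatorname{sd}(m_\omega)
\ge\mathbb E\,D_k(Y_\omega)-\operatorname{sd}(m_\omega).
$$
Since $m_\omega=W-\alpha_kD_k(Y_\omega)$, we have $\operatorname{sd}(m_\omega)\le\sigma+\alpha_k$. Therefore
$$
u_k(s,a)\ge\mathbb EW-\alpha_k\sigma-\alpha_k^2.
$$

Let $\psi(v)=v-\lambda v^2$. On $[-2,2]$ it is concave, nondecreasing and $2$-Lipschitz. As $|W|\le2$,
$$
\begin{aligned}
\psi(u_k(s,a))&\ge\psi(\mathbb EW)-2\alpha_k\sigma-2\alpha_k^2\\
&=\mathbb E\psi(W)+\lambda\sigma^2-2\alpha_k\sigma-2\alpha_k^2
\ \ge\ \mathbb E\psi(W)-\frac{3\alpha_k^2}{2\lambda}.
\end{aligned}
$$
Concavity of $\psi$ and $|HR|\le1$ also give
$$
\psi(R+\gamma v)\ge(1-\gamma)\psi(HR)+\gamma\psi(v)\ge R-\lambda/H+\gamma\psi(v).
$$
Combining the two bounds,
$$
\psi(u_k)\ge\bar{\mathcal T}\psi(u_{k-1}^+)-\frac\lambda H-\frac{3\alpha_k^2}{2\lambda}.
$$
Iterate this inequality, using $\psi(u_0^+)\ge Q^*-4$ and $\psi(u_k^+)\ge\psi(u_k)-2\varepsilon_k$. The claim follows from $Q_n\ge u_n-\alpha_n\ge\psi(u_n)-\alpha_n$. ∎

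For the lower bounds we use finite rooted **trees**. Each leaf carries a finitely supported payoff law. Each inner node is a chance node or a binary decision node.

An **evaluation** assigns laws to the nodes, starting from the leaves. A chance node mixes the laws of its children. A decision node takes the law of the child that its criterion prefers. In an averaged evaluation, it instead mixes the two laws according to the probabilities that they are preferred.

Let $Z$ be the law at the root, and let $V$ be the largest expected payoff of a policy. The **regret** is $V-\mathbb EZ$. It is nonnegative, because $Z$ is the payoff law of a possibly randomized policy.

**Lemma A.3 (Embedding).** *Suppose a tree has depth at most $d$ and its payoffs lie in an interval of length $\Lambda$. There is a two-action MDP, with an initialization and a state $s_0$, such that for $n\ge d+2$,*
$$
Q^*(s_0,a)-Q_n(s_0,a)=\frac{2\gamma^{d+2}}{\Lambda}(V-\mathbb EZ).
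$$
*Here decision nodes at depth $j$ are evaluated with the criterion of backup $n-j$.*

*Proof.* Let $\phi$ be the increasing affine map from the payoff interval onto $[-\gamma^{d+2},\gamma^{d+2}]$. Use the nodes as states, and add a state $s_0$ leading to the root. Each leaf draws its payoff $y$ and moves to an absorbing state specific to that leaf and payoff.

If this absorbing state is reached at time $t\le d+2$ from $s_0$, it pays $\gamma^{-t}\phi(y)/H$ at every step. All other rewards are zero. The rewards lie in $[-1/H,1/H]$, and the return from $s_0$ is $\phi(y)$.

Initialize the absorbing states at their exact returns. From any node, the remaining return is an increasing affine function of $y$, and every criterion commutes with such functions. Induction from the leaves therefore shows that $Z^{(n)}(s_0,a)$ is the law of $\phi(Z)$. Also $Q^*(s_0,a)=\phi(V)$. ∎

### A.2 Money Pumps

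Given $\alpha,\eta>0$, call a strength **admissible** if it lies in $[(1-\eta)\alpha,(1+\eta)\alpha]$. An evaluation is admissible if every decision node uses an admissible strength. Through Lemma A.7, all evaluations are averaged; this includes the case of a fixed bonus.

**Definition A.4.** A **pump** consists of a tree with leaf laws $Y_\ell$ on $[-1,1]$, a policy reaching leaf $\ell$ with probability $\pi_\ell$, and real numbers $b_\ell$. We require
$$
(\mathbb E+\alpha'D)(Z+b_\ell)<(\mathbb E+\alpha'D)(Y_\ell)\tag{2}
$$
for every leaf $\ell$, every admissible $\alpha'$, the root law $Z$ of every admissible evaluation, and almost every $D$. We also require the **drift** $\mu=\sum_\ell\pi_\ell b_\ell$ to be positive. The **size** is $B=\max_\ell|b_\ell|$.

Condition (2) says that at each leaf the agent refuses a new copy of the whole tree shifted by $b_\ell$, although these shifts are profitable on average.

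**Lemma A.5 (Amplification).** *Given a pump of depth $d$, an integer $T\ge1$ and $L>0$, there is a tree of depth at most $(T+1)(d+1)-1$ whose payoffs lie in an interval of length $\mu T+2L+4B+2$. Every admissible evaluation of it has regret at least*
$$
\mu T\,(1-B^2T/L^2).
$$

*Proof.* We assemble shifted copies of the pump, starting with a copy of generation $0$ and shift $0$. Call a copy of generation $k$ and shift $G$ terminal if $k=T$ or $|G-\mu k|>L$.

In each nonterminal copy, replace leaf $\ell$ by a decision node. One child is the leaf $Y_\ell+G$. The other is a copy of generation $k+1$ and shift $G+b_\ell$. Every copy satisfies $|G-\mu k|\le L+2B$. The bounds on depth and payoffs follow.

By backward induction on the generation, the root law of a copy with shift $G$ is $Z+G$ for some admissible evaluation $Z$ of the pump. Indeed, if this holds for the next generation, then (2) makes every added decision node choose its leaf almost surely. In particular, the mean at the root of the whole tree is at most the optimal value $V_0$ of the pump.

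Now follow $\pi$ and always continue until a terminal copy is reached, then act optimally in that copy. The successive shifts $G_k$ form a random walk whose steps have mean $\mu$ and variance at most $B^2$. Let $\tau\le T$ be the terminal generation. Kolmogorov's maximal inequality gives $\mathbb P(\tau<T)\le B^2T/L^2$. By Wald's identity, this policy earns
$$
V_0+\mathbb EG_\tau=V_0+\mu\,\mathbb E\tau\ge V_0+\mu T(1-B^2T/L^2).\qquad∎
$$

**Lemma A.6 (Fixed Bonuses).** *Suppose $D$ is not concave. There are $\kappa,\eta>0$ such that every $\alpha\in(0,1]$ has a pump of depth $1$ with $\mu=\alpha\kappa/2$ and $B\le4$. If $D$ is not slice-concave, one can take $B\le3\alpha$.*

*Proof.* The Lipschitz property makes $D$ continuous along every segment of laws. Hence there are $X_1,X_2$, with equal mixture $X$, for which
$$
\kappa:=\tfrac12D(X_1)+\tfrac12D(X_2)-D(X)>0.
$$
If $D$ is not slice-concave, they can be chosen with equal means. Replace each $X_i$ by its conditional expectation on a fine finite partition of its range, and rescale. This makes the laws finitely supported in $[-1,1]$, while preserving $\kappa>0$ and any equality of means.

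Take one chance node with equally likely leaves $X_1,X_2$. With $\rho=\mathbb E+\alpha D$, put
$$
b_i=\rho(X_i)-\rho(X)-\alpha\kappa/2.
$$
The drift is $\alpha\kappa/2$. Inequality (2) holds with margin at least $\alpha\kappa/2-2\eta\alpha$, which is positive for $\eta=\kappa/8$. Since $\kappa\le2$, we have $|b_i|\le|\mathbb EX_i-\mathbb EX|+3\alpha$. This gives both bounds on $B$. ∎

The next lemma is the main step. The chain of Section 4.1 does not directly apply to the averaged iteration. There an offer is accepted only with some probability, and the resulting mixture may be more attractive than either of its components.

**Lemma A.7 (Randomized Bonuses).** *Suppose $\mathscr P$ is randomized. There are $d,C,\eta,\alpha_*>0$ such that every $\alpha\in(0,\alpha_*]$ has a pump of depth $d$ with $\mu\ge\alpha$ and $B\le C\alpha$.*

*Proof.* By approximation and equivariance, there is a finitely supported centered $X$ with $|X|\le1/2$ such that $D(X)$ is not almost surely constant. For $x\in[0,1]$, put
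$$
\nu_x=(1-x)\delta_0+x\operatorname{law}(X),\qquad f(x)=D(\nu_x).
$$
Then $f$ is a random continuous function with $f(0)=0$ and $f(1)=D(X)$.

**Step 1: a limiting model.** A *formal tree* has leaves labelled by pairs $(x,t)\in[0,1]\times\mathbb R$. Such a leaf stands for $\nu_x$ shifted by $\alpha t$. Each node receives a triple $(x,t,v)$, as follows.

- A leaf receives $(x,t,t)$.
- A chance node averages the triples of its children.
- At a decision node with children $(x,t,v)$ and $(x',t',v')$, we require $\mathbb P(f(x)+t=f(x')+t')=0$. With $q=\mathbb P(f(x')+t'>f(x)+t)$, the node receives
$$
\big((1-q)x+qx',\ (1-q)t+qt',\ \max\{v,v'\}\big).
$$

**Step 2: the root value of $v-t$ is unbounded over formal trees.** Suppose it is bounded. Let $\Gamma(x)$ be its supremum over formal trees whose root has first coordinate $x$. Then $\Gamma$ is finite on $[0,1]$. Joining two trees by a chance node shows that $\Gamma$ is concave. Let $g$ be its right derivative on $(0,1)$.

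For $x,y\in(0,1)$, let $M(x,y)=\operatorname{ess\,sup}(f(y)-f(x))$. Take any $z<M(x,y)$ that is not an atom of $f(y)-f(x)$. Given a formal tree with root $(x,t,v)$, add a decision between it and the leaf $(y,t-z)$. The leaf is chosen with probability
$$
q=\mathbb P(f(y)-f(x)>z)>0,
$$
which does not depend on the tree. The new root has first two coordinates $(x+q(y-x),\,t-qz)$ and third coordinate at least $v$. Taking the supremum over trees and using concavity,
$$
\Gamma(x)+qz\le\Gamma(x+q(y-x))\le\Gamma(x)+q\,g(x)(y-x).
$$
Cancel $q$ and let $z\uparrow M(x,y)$. This gives $M(x,y)\le g(x)(y-x)$.

The function $M$ satisfies the triangle inequality. Divide the segment from $x$ to $y$ into equal steps and let their length tend to zero. Since $g$ is monotone, the Riemann sums converge, and
$$
M(x,y)\le\int_x^yg=\Gamma(y)-\Gamma(x).
$$
The same holds with $x$ and $y$ exchanged. Hence $f(y)-f(x)=\Gamma(y)-\Gamma(x)$ almost surely. Taking $x=1/m$, $y=1-1/m$ and $m\to\infty$ shows that $D(X)$ is almost surely constant, a contradiction.

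**Step 3: realizing a formal tree.** Fix a formal tree with $v-t\ge4$ at the root. Subtracting a constant from all leaf values $t_\ell$, we may assume that the root has $t=0$ and $v\ge4$. Give leaf $\ell$ the law $Y_\ell$ obtained by shifting $\nu_{x_\ell}$ by $\alpha t_\ell$.

Consider any sequence of admissible evaluations with $(\alpha,\eta)\to(0,0)$. We claim that, at each node, the weights $p_\ell$ assigned to the leaves converge to their formal values.

Suppose this holds at a node with law $Z$ and formal triple $(x,t,v)$. Then $\mathbb EZ/\alpha=\sum p_\ell t_\ell\to t$. Moreover, $Z$ can be coupled with $\nu_{\sum p_\ell x_\ell}$ at distance at most $\alpha\max|t_\ell|$. So, for every $D$ and admissible $\alpha'$,
$$
\alpha^{-1}(\mathbb E+\alpha'D)(Z)\to t+f(x).
$$
Formal ties have probability zero, so dominated convergence carries the claim through a decision node. Chance nodes are immediate, and the claim follows by induction.

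Consequently there are $\alpha_*\in(0,1]$ and $\eta\in(0,1/4)$ such that, for $\alpha\le\alpha_*$, all payoffs lie in $[-1,1]$ and every admissible root law satisfies $|\mathbb EZ|\le\alpha/2$.

Put $b_\ell=\alpha(t_\ell-3)$. Since $|D|\le1$ on these laws, (2) holds with margin at least
$$
3\alpha-\alpha/2-2(1+\eta)\alpha>0.
$$
Let $\pi$ always choose a child with the larger formal value $v$. Then $\sum\pi_\ell t_\ell=v\ge4$, so $\mu\ge\alpha$. Finally, $B=\alpha\max_\ell|t_\ell-3|$. ∎

**Lemma A.8 (Sampled Iteration).** *Suppose $\mathscr P$ is randomized and is redrawn every $K$ backups, under Assumption 3.3. There are $h,q\in(0,1]$, depending only on $\mathscr P$, such that for all integers $T,J\ge1$ and sufficiently large $n$,*
$$
\mathcal E_n(H)\ge2\gamma^{2TK+2}\,\frac{h\alpha_n\,\mathbb E\min\{U,J\}}{2+h\alpha_nJ},
\qquad U\sim\operatorname{Bin}(T,q).\tag{3}
$$

*Proof.* Take $X$ as in Lemma A.7. Choose $-1/2\le z_-<z_+\le1/2$ and $\eta>0$ so that both $D(X)<z_--\eta$ and $D(X)>z_++\eta$ have positive probability. Call such draws *low* and *high*, and let $q$ be the product of the two probabilities. Put $h=z_+-z_-$ and $\alpha=\alpha_n$, and define
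$$
C_j=-jh\alpha,\qquad Y_j=X-\alpha z_+-jh\alpha.
$$
At any admissible strength, a high draw strictly prefers $Y_j$ to $C_j$. A low draw strictly prefers $C_{j+1}$ to $Y_j$.

For each $I\subseteq\{1,\dots,T\}$ with $|I|\le J$, form a chain of depth $2TK$ ending in the leaf $C_0$. Slot $i$ consists of the nodes at depths $(2T-2i+1)K$ and $(2T-2i)K$. If $i$ is the $j$-th smallest element of $I$, the deeper node offers the exit $Y_{j-1}$ and the shallower node offers the exit $C_j$. All other nodes simply continue. The payoffs lie in $[-1-h\alpha J,\,1]$.

For large $n$, all strengths used on these chains are admissible. Call a slot good if its deeper draw is high and its shallower draw is low. The $2T$ draws belong to different holding periods, so the number of good slots has law $\operatorname{Bin}(T,q)$.

If every slot in $I$ is good, the root law of that chain is $C_{|I|}$. Continuing to the end earns $0$, so the regret is at least $h\alpha|I|$.

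Embed all the chains by Lemma A.3 and take their disjoint union. This MDP does not depend on the draws. For every outcome with $U$ good slots, one of its chains has regret at least $h\alpha\min\{U,J\}$. This proves (3). ∎

### A.3 Proof of Theorem 3.4

*Upper bounds.* For a fixed bonus, $\varepsilon_k\le|\alpha_{k+1}-\alpha_k|$, so $A_n=o(\alpha_n)$ by Lemma A.1. We apply Lemmas A.1 and A.2 in each case.

- If $\chi=1$, part (a) gives $\mathcal E_n\le(2+o(1))\alpha_nH$.
- If $\chi=0$, part (b) gives $\mathcal E_n\le(1+o(1))\alpha_n$.
- If $\chi=1/2$ and $\alpha_n\sqrt H\le1/4$, part (c) with $\lambda=\alpha_n\sqrt H$ gives $\mathcal E_n\le\alpha_n+\frac52\alpha_n\sqrt H+o(\alpha_n)$. If instead $\alpha_n\sqrt H>1/4$, then $\mathcal E_n\le2<8\alpha_n\sqrt H$.

Together with $\mathcal E_n\le2$, these prove the upper bound.

*Lower bound for $\chi=0$.* The bonus is nonnegative and nonzero. So $\kappa=D(X)>0$ for some finitely supported centered $X$ with $|X|\le1$. A single decision between $X$ and the constant $\alpha_n\kappa/2$ selects $X$. Lemma A.3 gives $\mathcal E_n\ge\gamma^3\alpha_n\kappa/2\ge\alpha_n\kappa/16$.

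*Lower bound for $\chi>0$, fixed or averaged.* Take the pump of Lemma A.6 or A.7 with $\alpha=\alpha_n$. Apply Lemma A.5 with $T=\lfloor H\rfloor$ and $L=2B\sqrt T$. The depth of the resulting tree is bounded independently of $n$, so all strengths used in Lemma A.3 are admissible for large $n$.

We have $(T+1)(d+1)+1\le2H(d+1)$ and $\gamma^H\ge1/4$. Therefore
$$
\mathcal E_n(H)\ge\frac32\,16^{-(d+1)}\,\frac{\mu T}{\mu T+8B\sqrt T+2}.
$$
In every case, $\mu$ is at least a constant multiple of $\alpha_n$. If $\chi=1/2$, then $B\le4$, and the right side is at least $c\min\{1,\alpha_n\sqrt H\}$. If $\chi=1$, then $B$ is at most a constant multiple of $\mu$, and the right side is at least $c\min\{1,\alpha_nH\}$.

*Lower bound for a sampled randomized law.* For $K\le H$, take $T=J=\lfloor H/K\rfloor$ in (3). Since $\gamma^{2H+2}\ge1/64$,
$$
\mathcal E_n(H)\ge\frac q{32}\,\frac{h\alpha_nT}{2+h\alpha_nT}\ge c\min\{1,\alpha_nH/K\}.\tag{4}
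$$
The case $K=1$ completes the proof. ∎

### A.4 Proof of Theorem 3.5

For $\chi=0$, apply Lemma A.2(b) with $A_n=0$.

For $\chi>0$ in the fixed or averaged case, apply Lemmas A.5 and A.3 with $L=T^{2/3}$. The tree does not depend on $H$, so
$$
\liminf_{H\to\infty}\liminf_{n\to\infty}\mathcal E_n(H)\ge
\frac{2\mu T(1-B^2T^{-1/3})}{\mu T+2T^{2/3}+4B+2}.
$$
The right side tends to $2$ as $T\to\infty$.

In the sampled randomized case, use (3) with $K=1$. Let $H\to\infty$, then $T\to\infty$, and then $J\to\infty$. The limit is again $2$. Since $\mathcal E_n\le2$, the result follows. ∎

### A.5 Proof of Theorem 3.6

The functional $D_w$ is a bonus by the Cauchy–Schwarz inequality, because the quantile coupling minimizes $L^2$ distance. Randomized laws have $\chi=1$ by definition, so let $w$ be fixed.

Put $\varphi(p)=\int_{1-p}^1w$. Then $\varphi(0)=\varphi(1)=0$, and Fubini's theorem gives
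$$
D_w(X)=\int_{\mathbb R}\varphi(\mathbb P(X>z))\,dz.
$$
The function $\varphi$ is absolutely continuous. It is concave exactly when $w$ is nondecreasing up to a null set. In that case the formula shows that $D_w$ is concave.

Conversely, suppose $D_w$ is slice-concave. Let $0<p-h<p+h<1$, and choose $p'\in(0,p-h)$ at which $\varphi$ is differentiable. For large $m$, define laws on $\{0,1,1+m\}$ by
$$
\mathbb P(X_\pm>0)=p\pm h,\qquad \mathbb P(X_\pm>1)=p'\mp h/m.
$$
Both have mean $p+mp'$. Slice-concavity at their equal mixture gives
$$
\varphi(p+h)+\varphi(p-h)-2\varphi(p)\le
-m\big[\varphi(p'+h/m)+\varphi(p'-h/m)-2\varphi(p')\big].
$$
The right side tends to zero as $m\to\infty$. Hence $\varphi$ is midpoint concave and, being continuous, concave. ∎

### A.6 Proof of Theorem 3.7

For every outcome of the draws,
$$
\varepsilon_k\le|\alpha_{k+1}-\alpha_k|+2\alpha_k\mathbf 1\{K\text{ divides }k\}.
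$$
Lemmas A.1 and A.2(b) therefore give
$$
\mathcal E_n(H)\le\alpha_n+\frac{2\alpha_n}{1-\gamma^K}+o(\alpha_n).
$$
Since $\gamma^{-K}\ge1+K/H$, we have $(1-\gamma^K)^{-1}\le1+H/K$. Together with $\mathcal E_n\le2$, this proves the upper bound.

For $K\le H$, the lower bound follows from (4). Now let $K>H$. The bonuses are nonnegative and the law is randomized. So there are $\kappa>0$ and a finitely supported centered $X$ with $|X|\le1$ such that $\mathbb P(D(X)>\kappa)>0$. A single decision between $X$ and the constant $\alpha_n\kappa$ gives, by Lemma A.3,
$$
\mathcal E_n(H)\ge\gamma^3\alpha_n\kappa\,\mathbb P(D(X)>\kappa).
$$
This suffices because $1+H/K<2$. ∎
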